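\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{A short proof of finite time averaging\\ over ring networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the gossip algorithm of Falsone, Margellos, Garatti, and Prandini, by which $2n$ agents on a ring compute the exact average of their initial values in $n$ synchronous rounds. We give a short, self-contained proof of their theorem. When a single agent starts with a nonzero value, the estimates are integers up to a common scale factor, and each round between the first and the last obeys one rule: in every pair reached so far, the two integers are swapped and increased by one. The theorem can be read off the resulting pattern. For $2n+1$ agents storing two estimates each, we recover the known count of $3n$ rounds, and note that a different schedule needs only $2n+1$.
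\end{abstract}

\section{Introduction} \label{sec:intro}

Agents in a network often need the mean of data that are scattered among them, although each can talk only to a few others. A standard remedy is to let every agent repeatedly combine its estimate with those of all its neighbors, \cite{xiao2004}, or with that of one neighbor at a time, as in gossip algorithms, \cite{boyd2006}. The mean is then usually obtained only in the limit. With suitable weights, however, it can be reached exactly after finitely many rounds.

In \cite{hendrickx2014} the authors study when time-varying weights can bring the number of rounds down to the diameter of the graph, with no gossip constraint. In \cite{shi2016} it is shown that, if two communicating agents always adopt the mean of their estimates, then finite time convergence from all initial values requires the number of agents to be a power of two. In \cite{falsone2016} Falsone, Margellos, Garatti, and Prandini prove that gossip with time-varying weights averages a ring of $2n$ agents in $n$ rounds, which is its diameter. They deduce that $3n$ rounds suffice for $2n+1$ agents with two estimates each; see also the journal version \cite{falsone2018}. The proof in \cite{falsone2016} is the only one known to us. It expands one final estimate backward in time, as a sum over an arc of the ring plus two weighted end terms, and propagates the sum and the end terms by separate computations.

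Related formulas occur in the study of walks on the line. In \cite[footnote~1]{englander2020} it is left as an exercise that a walk which reverses direction at step $k$ with probability $1/(k+1)$ is uniformly distributed over its possible positions, and a link with P\'olya urns is credited to M.~Bal\'azs. In \cite[eqs.~(25)--(26)]{montero2017} the left-moving and right-moving probabilities of a uniformly distributed quantum walk are found to be linear in the position. They are the numbers that appear in \eqref{eq:pattern} below, so we claim no novelty for that pattern. Neither result is assumed here.

In this note we show that this pattern is the impulse response of the algorithm of \cite{falsone2016}, and that checking this proves the convergence theorem for an even number of agents. The only computation is
\begin{equation}
	a+b=k-1 \quad\Longrightarrow\quad a+kb=(k-1)(b+1).
	\label{eq:identity}
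\end{equation}
The algorithm, its weights, and the reduction of odd rings to even ones are those of \cite{falsone2016}. Our contribution is the proof, together with the observation that the same reduction can be scheduled in $2n+1$ rounds.

Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:solution} contains the proof for even rings and its consequence for odd ones, and Section~\ref{sec:conclusions} closes the note.

\section{Problem setup} \label{sec:setup}

Agents $1,\dots,m$, with $m>2$, sit in this order on a ring. Indices are read modulo $m$, and $e_i$ denotes the edge joining $i$ and $i+1$. Agent $i$ starts from an arbitrary real value $x_i(0)$, and $x_i(k)$ is its estimate after round $k$. Vector data are handled componentwise.

In each round some edges are \emph{active}, and the gossip constraint requires that no two of them share an agent. The two endpoints of an active edge form a \emph{pair} of that round. If $j$ is the partner of $i$ in round $k$, then
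\begin{equation}
	x_i(k) = (1-\alpha_k)\,x_i(k-1) + \alpha_k\,x_j(k-1),
	\label{eq:update}
\end{equation}
and likewise with $i$ and $j$ exchanged. The active edges and the weights $\alpha_k$ must be such that, after finitely many rounds, every agent holds
\begin{equation*}
	\bar{x} = \frac{1}{m}\sum_{i=1}^{m} x_i(0).
\end{equation*}

\section{Proposed proof} \label{sec:solution}

We begin with even rings, which are the subject of the main theorem of \cite{falsone2016}. Odd rings then follow as a corollary.

\subsection{Ring with an even number of agents} \label{sec:even}

Let $m=2n$. The edges $e_1,e_3,\dots$ are active in odd rounds and the edges $e_2,e_4,\dots$ in even rounds, so every agent alternates between its two neighbors. The weights are
\begin{equation}
	\alpha_k = \frac{k}{k+1} \quad (1\le k<n), \qquad \alpha_n=\frac12 .
	\label{eq:weights}
\end{equation}
Algorithm~\ref{algo:even} lists the steps taken by one agent.

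\begin{algorithm}[t]
	\caption{Agent $i$ in a ring of $2n$ agents, \cite{falsone2016}}
	\begin{algorithmic}[1]
		\FOR{$k=1$ \TO $n$}
			\STATE $j \gets i+(-1)^{i+k}$
			\STATE compute $x_i(k)$ from \eqref{eq:update} and \eqref{eq:weights}
		\ENDFOR
		\RETURN $x_i(n)$
	\end{algorithmic}
	\label{algo:even}
\end{algorithm}

\begin{figure}[t]
	\centering
	\small
	\setlength{\arraycolsep}{3pt}
	$\begin{array}{c|c|cccccccccc}
		k & k(k-1) & \multicolumn{10}{c}{\text{agents } 1,\dots,10}\\
		\hline
		2 & 2  &     &    &     & (0, & 1)  & (1, & 0)  &     &     &    \\
		3 & 6  &     &    & (0, & 2)  & (1, & 1)  & (2, & 0)  &     &    \\
		4 & 12 &     & (0,& 3)  & (1, & 2)  & (2, & 1)  & (3, & 0)  &    \\
		5 & 20 & (0, & 4) & (1, & 3)  & (2, & 2)  & (3, & 1)  & (4, & 0)
	\end{array}$
	\caption{Estimates just before round $k$, multiplied by $k(k-1)$, when $m=10$, agent $5$ starts from $1$, and the others from $0$. Parentheses mark pairs of round $k$, and blanks are zeros. Round $5$ averages each pair of the bottom row, leaving $2/20$ everywhere.}
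	\label{fig:pattern}
\end{figure}

\begin{thm}[Finite time consensus, \cite{falsone2016}] \label{thm:main}
Let $m=2n$ agents on a ring execute Algorithm~\ref{algo:even} in synchronous rounds. Then, whatever the initial values, $x_i(n)=\bar{x}$ for every agent $i$.
\end{thm}

\begin{proof}
By linearity, we may assume that one agent, no matter which, starts from $1$ and all the others from $0$. We claim that just before round $k$, for $2\le k\le n$, some $k$ consecutive pairs of that round hold, in order along the ring,
\begin{equation}
	\frac{1}{k(k-1)}\Big[\,(0,k-1)\;(1,k-2)\;\cdots\;(k-1,0)\,\Big],
	\label{eq:pattern}
\end{equation}
and that all other agents hold $0$ (see Figure~\ref{fig:pattern}).

The claim implies the theorem. For $k=n$ these pairs cover the ring and each has sum $1/n$. Since $\alpha_n=1/2$, round $n$ leaves $1/(2n)=\bar{x}$ at every agent. We prove the claim by induction on $k$.

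\smallskip
{\bf Step 1:} Round $1$ leaves $\frac12$ at two adjacent agents. Round $2$ pairs each of them with its other neighbor, giving $(0,\frac12)\,(\frac12,0)$. This is \eqref{eq:pattern} for $k=2$.

\smallskip
{\bf Step 2:} Suppose that the claim holds for some $k<n$. If an agent has entry $a$ inside the brackets of \eqref{eq:pattern} and its partner has entry $b$, then $a+b=k-1$. By \eqref{eq:identity}, its estimate after round $k$ is
\begin{equation*}
	\frac{a+kb}{(k+1)\,k\,(k-1)} = \frac{b+1}{(k+1)\,k}.
\end{equation*}
So, over the new denominator $(k+1)k$, each pair $(a,b)$ has become $(b+1,a+1)$, and the list reads
\begin{equation*}
	(k,1)\;(k-1,2)\;\cdots\;(1,k).
\end{equation*}
The other $2n-2k\ge2$ agents were paired among themselves and still hold $0$. In round $k+1$ every agent turns to its other neighbor. The parentheses therefore shift by one place and take in a zero at each end:
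\begin{equation*}
	(0,k)\;(1,k-1)\;\cdots\;(k,0).
\end{equation*}
This is the claim for $k+1$.
\end{proof}

\begin{rem}[Comparison]
The backward expansion of \cite{falsone2016} has equal coefficients inside an arc and larger ones at its ends, and the two kinds evolve differently. In \eqref{eq:pattern} the end pairs have the same sum as the inner ones, so one rule serves for all of them. No sums over arcs or parity checks on indices are needed. By superposition, \eqref{eq:pattern} also gives every intermediate estimate in terms of the initial values.
\end{rem}

\begin{rem}[Speed of convergence]
As observed in \cite{falsone2016}, $n$ rounds are also necessary. The average depends on the value of the opposite agent, which is $n$ edges away.
\end{rem}

\begin{rem}[Interpretation]
Just before round $k$, the unit initial value is shared equally among $k$ pairs. For it to be shared equally among $k+1$ pairs one round later, an outermost nonzero agent, which holds $1/k$, must pass on $1/(k+1)$. This explains the weight $k/(k+1)$. If the estimates are read as the distribution of a token that crosses its active edge with probability $\alpha_k$, then the equal sharing is the uniform law mentioned in \cite{englander2020}.
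\end{rem}

\subsection{Ring with an odd number of agents} \label{sec:odd}

Let $m=2n+1$. Following \cite{falsone2016}, agent $i$ keeps two estimates $x_{ia}$ and $x_{ib}$, both initialized to $x_i(0)$. In the order $1a,1b,\dots,ma,mb$ they form a virtual ring of size $2m$, whose average is again $\bar{x}$. By Theorem~\ref{thm:main}, Algorithm~\ref{algo:even} averages this ring in $m$ virtual rounds, with the weights \eqref{eq:weights} taken with $m$ in place of $n$. Odd virtual rounds pair $ia$ with $ib$ and need no communication, and the first of them changes nothing. Even virtual rounds pair $ib$ with $(i+1)a$ across the edge $e_i$.

Call a \emph{sweep} any list containing each of the $m$ edges once, and activate the edges of $n$ successive sweeps one at a time. In sweep $r$, each activation performs the update of virtual round $2r$ on that edge. As soon as both edges of an agent have been activated in sweep $r$, the agent performs its internal update of virtual round $2r+1$. Every update then has the same inputs as on the virtual ring, so after $n$ sweeps all estimates equal $\bar{x}$.

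\begin{cor}[Odd rings] \label{cor:odd}
On a ring of $m=2n+1$ agents storing two estimates each, the procedure above yields $\bar{x}$ at every agent under the gossip constraint. It can be run in $3n$ communication rounds with any proper three-coloring of the edges, as in \cite{falsone2016}. It can also be run in $2n+1$ communication rounds.
\end{cor}

\begin{proof}
Consecutive activations of pairwise disjoint edges involve different agents, so they can be merged into one round without affecting the outcome. Sorting each sweep by color gives three rounds per sweep, and $3n$ in all.

Alternatively, take the list $e_2,e_4,e_6,\dots,e_{2nm}$, with indices modulo $m$. Since $m$ is odd, it consists of $n$ successive sweeps. Any $n$ consecutive terms $e_j,e_{j+2},\dots,e_{j+2n-2}$ are pairwise disjoint, because their endpoints $j,j+1,\dots,j+2n-1$ are distinct modulo $m$. Cutting the list into $m$ blocks of $n$ terms gives $m$ rounds.
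\end{proof}

\begin{rem}
The blocks of the second schedule are the $m$ maximum matchings of the ring, familiar from the fractional edge coloring of an odd cycle. We do not claim that $2n+1$ rounds is the minimum.
\end{rem}

\section{Conclusions} \label{sec:conclusions}

We proved the finite time consensus theorem of \cite{falsone2016} for rings of $2n$ agents by following a single unit forward in time. One identity shows that the pairs it has reached always hold equal sums, and once they cover the ring a plain pairwise average completes the computation. For rings of $2n+1$ agents with two estimates each, the theorem gives exact averaging in $2n+1$ gossip rounds.

\end{document}
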